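# The Exact Dimension-Free Delay Limit for Prescribed Performance Control of Uncertain Higher Relative Degree Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine how much delay feedback can tolerate for strict-feedback systems of arbitrary relative degree with $m$ inputs and $m$ outputs. The nonlinearities and the input matrix are unknown and may vary arbitrarily in time, subject to known linear growth bounds and a known relative gain error $\theta\in(0,1)$. The delays are known and the delayed state is measured. Two Riccati conditions, which do not involve $m$, define a critical delay for each convergence rate. Below it, for every $m$, a linear controller with a delay-dependent correction term keeps the tracking error in an exponential envelope of that rate. Above it, for constant delays and all sufficiently large $m$, no causal controller can do so, even among nonlinear, adaptive and discontinuous ones. For large $m$ the same test gives the best mean-square regulation accuracy. For every fixed $m$, including $m=1$, we determine the delay limit and, for small delays, the narrowest envelope, up to factors that depend only on the relative degree.

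**Index Terms—** Delays, fundamental limitations, prescribed performance control, uncertain nonlinear systems.

## I. Introduction

A controller that receives its measurements late, and whose commands take effect late, cannot react to what an uncertain plant has done in the meantime. This limits both the attainable accuracy and the class of plants that can be controlled. Knowing the limit allows one to tell the shortcomings of a design from an impossible specification.

Without delays, funnel control [2] and prescribed performance control (PPC) [3] confine the tracking error to a given envelope with very little knowledge of the plant. Delays were admitted for bang-bang funnel control in [4] and for PPC in [5], and an adaptively widened envelope yields an explicit delay margin in [6]. For multivariable systems of arbitrary relative degree, Berger, Bikas, Hachmeister and Rovithakis [1] add a delay-dependent correction term to the error. Their feasibility condition couples the delay, the growth of the nonlinearity and the uncertainty of the input matrix. It requires a relative gain error below $1/2$, and they leave its relaxation to future work. All these feasibility conditions are only sufficient.

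We find the weakest condition of this kind that does not refer to the number $m$ of inputs. For linearly bounded, time-varying uncertainty and any relative gain error in $(0,1)$, it reads $\tau<\tau^*(\lambda)$, where $\tau$ is the total delay and $\lambda$ is the prescribed convergence rate. The main result is the converse. If the delays are constant, $\tau>\tau^*(\lambda)$ and $m$ is large, then every causal controller fails on some linear time-varying plant of the class. For example, let $\dot y=f(t,y)+u(t-\tau)$ with $\|f(t,y)\|\le L\|y\|$. The limit valid in all dimensions is $L\tau=\pi/2$, whereas the condition in [1] requires $L\tau<1/4$. We do not claim exactness for small $m$, where we prove matching bounds up to constants.

The controller is a scaled dead-time $H^\infty$ state feedback, as in [7], [8], and its structure is not new. Its optimality does not follow from that theory. Small-gain conditions are known to be necessary for *dynamic* perturbations [10]–[12], which can store energy and release it later. The uncertainty in our converse is bounded at each instant by the current state and input. Against such uncertainty, nonlinear feedback can outperform linear feedback [13], and nonlinear redesigns of predictor feedback have been proposed to gain robustness [15]. Exact limits for all causal laws are known for unknown time-invariant maps in discrete time [16], [17]. We are not aware of one for the present class.

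The converse uses a separation argument as in [11], [12], Willems' storage functions [18], and random coefficients in the spirit of [19]. That enlarging the dimension can make a scaled bound exact is known for the structured singular value [14]. The new step is a Chetaev-type functional built from time-shifted adjoint trajectories in orthogonal input directions. It turns integral inequalities into pointwise ones and increases under every causal controller.

*Notation.* Norms and inner products of vectors are Euclidean, and $\|\cdot\|_2$ is the norm of $L^2(0,\infty)$. We write $\hat z=z/\|z\|$, with $\hat 0=0$. The unit vectors of $\mathbb R^n$ are $\iota_1,\dots,\iota_n$. The matrix $A\in\mathbb R^{n\times n}$ has ones on the superdiagonal and zeros elsewhere, $B=\iota_n$, and $A_\lambda=A+\lambda I_n$. Such matrices act blockwise on $(\mathbb R^m)^n$, so that $Ax$ means $(A\otimes I_m)x$. The letter $c$ denotes positive constants that may change from line to line.

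## II. Problem statement

*a) System class:* We consider

$$
\begin{aligned}
\dot x_j&=f_j(t,x)+x_{j+1},\qquad j=1,\dots,n-1,\\
\dot x_n&=f_n(t,x,\eta)+G(t,x,\eta)\,u(t-\tau_u(t)),\\
\dot\eta&=h(t,x,\eta),\qquad y=x_1,
\end{aligned}\tag{1}
$$

where $x=(x_1,\dots,x_n)\in(\mathbb R^m)^n$ and $\eta\in\mathbb R^q$. The functions $f_j,G,h$ are measurable in $t$. They are locally bounded and locally Lipschitz in $(x,\eta)$, uniformly in $t$. At time $t$ the controller receives $x(t-\tau_s)$. The initial history $x|_{[-\tau_s,0]}$ is continuous, and $u(t)=0$ for $t<0$.

Let numbers $L_{ji}\ge0$, $1\le i\le j\le n$, be given, with $L_{j1}>0$ for at least one $j$. Put
$$C_j=\operatorname{diag}(L_{j1},\dots,L_{jj},0,\dots,0).$$

**Assumption 1.** There are constants $D_j\ge0$, $\lambda>0$ and a radially unbounded $C^1$ function $W(\eta)\ge0$ such that
$$
\begin{aligned}
\|f_j\|^2&\le\|C_jx\|^2+D_j^2,\qquad j<n,\\
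\|f_n\|^2+\langle\nabla W,h\rangle+2\lambda W&\le\|C_nx\|^2+D_n^2 .
\end{aligned}
$$
Without internal dynamics, $W=0$ and $\lambda$ is arbitrary.

**Assumption 2.** For a known invertible matrix $S$ and a known $\theta\in[0,1)$, we have $\|GS^{-1}-I_m\|\le\theta$ everywhere.

**Assumption 3.** The delays $\tau_s\ge0$ and $\tau_u\in C^1$ are known, $0\le\tau_u\le\bar\tau_u$, and $\sup\dot\tau_u<1$. The total delay $\tau:=\tau_s+\bar\tau_u$ is positive.

**Remark 1.** Assumption 2 covers every bounded, uniformly sign-definite $G$. If $G+G^\top\ge2g_-I_m>0$ and $\|G\|\le g_+$, take $S=(g_+^2/g_-)I_m$ and $\theta^2=1-g_-^2/g_+^2$. The dissipation inequality in Assumption 1 replaces the input-to-state stability hypothesis of [1].

**Remark 2.** No growth bound on $f_1,\dots,f_{n-1}$ is imposed in [1, Thm. 1], but one is needed there too. Let $\dot x_1=ax_1^2+x_2$ and $\dot x_2=u(t-\tau_u)$, with $x_1(0)>0$ and $x_2(0)=0$. If $a\tau_ux_1(0)>1$, the solution escapes before the input acts, although no hypothesis of that theorem involves $a$.

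*b) Control objective:* Given $y_d\in W^{1,\infty}$ and a rate $\lambda$, we seek bounded closed-loop signals and

$$\|y(t)-y_d(t)\|\le\psi_0\mathrm e^{-\lambda t}+\psi_\infty,\qquad t\ge0.\tag{2}$$

The constants must be valid for the whole class, and $\psi_\infty$ must vanish when $y_d=0$ and $D=(D_1,\dots,D_n)=0$. Note that (2) bounds the actual tracking error.

A *causal controller* is any rule that produces a measurable, locally bounded input such that $u|_{[0,t]}$ depends on the plant only through $x|_{[-\tau_s,t-\tau_s]}$. A rule that ceases to be defined in finite time on an admissible plant is regarded as having failed.

Let $\Sigma_m(D)$ be the set of plants (1) that satisfy Assumptions 1–3, have no internal dynamics, and have $\tau_u\equiv\bar\tau_u$. All negative results below hold already for this subclass. We call the problem *solvable in dimension $m$* if there is a causal controller such that, for each $D$, $y_d$ and initial history, $x$ and $u$ are bounded uniformly over $\Sigma_m(D)$.

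## III. Controller design

For $\lambda\ge0$ and design parameters $\kappa,\mu_1,\dots,\mu_n>0$ define
$$
N=\sum_{j=1}^n\mu_j^{-1}C_j^2,\qquad R=\operatorname{diag}(\mu_1,\dots,\mu_n)+\theta^2\kappa BB^\top,
$$
$$
\mathcal R(X)=A_\lambda X+XA_\lambda^\top+XNX+R .
$$
Let $Q$ solve $Q'=\mathcal R(Q)$, $Q(0)=0$. The feasibility condition is that $Q$ exists on $[0,\tau]$ and that some symmetric $P\in\mathbb R^{n\times n}$ satisfies

$$\mathcal R(P)<\kappa BB^\top,\qquad Q(\tau)<P.\tag{3}$$

Here $Q(\tau)$ describes the uncertainty that accumulates during the delay. It must fit inside an ellipsoid, described by $P$, that delay-free feedback can contract at rate $\lambda$. The **critical delay** is
$$\tau^*(\lambda):=\sup\{\tau>0\mid (3)\text{ holds for some }\kappa,\mu_1,\dots,\mu_n,P\}.$$
It depends only on $n$, $\theta$, $\lambda$ and the $L_{ji}$.

Let $\Psi'=(A+QN)\Psi$, $\Psi(0)=I_n$. Differentiating the Riccati equation gives

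$$Q'(r)=\mathrm e^{2\lambda r}\Psi(r)R\Psi(r)^\top.\tag{4}$$

Thus $Q$ is increasing, and (3) is feasible for every $\tau<\tau^*(\lambda)$.

Now let $\lambda>0$ and $\tau<\tau^*(\lambda)$. By continuity, (3) remains feasible with $(1+\varepsilon)C_j$ in place of $C_j$, for some $\varepsilon\in(0,1]$. We design the controller for these enlarged bounds. Choose $x_d\in W^{1,\infty}$ with first block $y_d$, for instance $x_d=(y_d,0,\dots,0)$, and put $e=x-x_d$. Set $w=0$ on $[0,\tau)$ and, for $t\ge\tau$,

$$
\begin{aligned}
I(t)&=\int_{t-\tau}^{t}\Psi(s-t+\tau)^{-1}Bw(s)\,ds,\\
w(t)&=-\kappa B^\top(P-Q(\tau))^{-1}\Psi(\tau)\,\big(e(t-\tau)+I(t)\big).
\end{aligned}\tag{5}
$$

The input is $u(t)=S^{-1}w(\Gamma(t))$, where $\Gamma$ is the inverse of $t\mapsto t-\tau_u(t)$. Thus $w(t)=Su(t-\tau_u(t))$. The controller is causal because $\Gamma(t)-\tau\le t-\tau_s$. As in [1], past inputs correct the delayed error. The controller uses the $L_{ji}$, but not the $D_j$.

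## IV. Main results

With $x_{d,n+1}:=0$, put
$$d_j=D_j+\|C_jx_d\|_\infty+\|\dot x_{d,j}-x_{d,j+1}\|_\infty .$$

**Theorem 1 (below the critical delay).** Let Assumptions 1–3 hold, with $\lambda>0$ and $\tau<\tau^*(\lambda)$. For every $m$, the closed loop (1), (5) has the following properties:

1. its solution is global;
2. $x$, $\eta$, $I$ and $u$ are bounded;
3. (2) holds with
$$
\psi_0^2=P_{11}\Big(c_0\|e(0)\|^2+\frac{2W(\eta(0))}{\mu_n}\Big),\qquad
\psi_\infty^2=\frac{3P_{11}}{\varepsilon\lambda}\sum_{j=1}^n\frac{d_j^2}{\mu_j},
$$
where $c_0$ depends only on the design. The same bound, multiplied by a design constant, holds for $\|e\|$ and $\|w\|$.

The next theorem is the main result.

**Theorem 2 (above the critical delay).** Let $\theta\in(0,1)$, $\lambda\ge0$ and $\tau>\tau^*(\lambda)$. There is $m_0$ such that the following hold for every $m\ge m_0$, every causal controller and every initial history with $x(0)\neq0$.

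1. For some linear time-varying plant in $\Sigma_m(0)$, the function $\mathrm e^{\lambda t}(\|x(t)\|+\|u(t)\|)$ is not essentially bounded.
2. For every $\psi_0>0$, some linear time-varying plant in $\Sigma_m(0)$ violates $\|y(t)\|\le\psi_0\mathrm e^{-\lambda t}$ at some $t\ge0$.

By the second statement, giving up bounded internal signals does not rescue the output envelope. Since $\tau<\tau^*(0)$ implies $\tau<\tau^*(\lambda)$ for small $\lambda>0$, we obtain the following.

**Corollary 1.** Let $\theta\in(0,1)$. If $\tau<\tau^*(0)$, the problem is solvable in every dimension. If $\tau>\tau^*(0)$, it is unsolvable in all sufficiently large dimensions.

The same test determines the mean-square accuracy. For $\psi>0$, let $C_j^\psi$ be $C_j$ with $L_{j1}$ replaced by $(L_{j1}^2+D_j^2/\psi^2)^{1/2}$. Let $\tau^*_\psi$ be the corresponding value of $\tau^*(0)$.

**Theorem 3 (steady-state accuracy).** Let $\theta\in(0,1)$, $y_d=0$ and $D\ne0$.

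1. If $\tau<\tau_\psi^*$, a controller of the form (5) achieves bounded signals and $\limsup_{t\to\infty}\frac1t\int_0^t\|y\|^2\le\psi^2$ on $\Sigma_m(D)$, for every $m$.
2. If $\tau>\tau_\psi^*$ and $m$ is sufficiently large, then for every causal controller and initial history there is a plant in $\Sigma_m(D)$ for which $(x,u)$ is unbounded or $\liminf_{t\to\infty}\frac1t\int_0^t\|y\|>\psi$.

For fixed $m$, the limits are governed by a growth rate and an effective delay,
$$\ell=\max_{i\le j}L_{ji}^{1/(j-i+1)},\qquad T=\frac{\tau}{1-\theta}.$$

**Theorem 4 (every dimension).** There are $c_n,K_n>0$, depending only on $n$, such that the following hold for all $m\ge1$ and $\theta\in[0,1)$.

1. If $\ell T\le c_n$, a controller (5) achieves (2) on $\Sigma_m(D)$ with $\lambda=c_n/T$ and $\psi_\infty\le K_n\sum_jd_jT^j$.
2. Fix an initial history. If a causal controller keeps $x$ uniformly bounded over $\Sigma_m(D)$ and achieves $\|y(t)\|\le\psi_\infty$ for all $t\ge t_0$ and all these plants, then $\psi_\infty\ge\sum_jD_j(T/2)^j/j!$.
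3. If $\ell\tau>\min\{2n,\ln(1/\theta)\}$, in particular if $\ell T>2n+1$, the problem is unsolvable.

Thus, up to factors depending only on $n$, the delay limit is $(1-\theta)/\ell$. For $y_d=0$ and $\ell T\le c_n$, the narrowest final width is likewise $\sum_jD_jT^j$. The proofs are given in the Appendix.

## V. Examples

*a) Relative degree one.* Let $n=1$, $L_{11}=L$, $\lambda=0$ and $\theta\in(0,1)$. By homogeneity take $\mu_1=1$, and write $R=1+\theta^2\kappa=s^{-2}$. Then $Q(r)=\tan(Lr/s)/(Ls)$. Condition (3) becomes $L\tau/s<\pi/2$ together with $\cos^2(L\tau/s)>\theta^2/(1-s^2)$. Hence
$$L\,\tau^*(0)=\max_{0\le s\le\sqrt{1-\theta^2}}\ s\,\arccos\frac{\theta}{\sqrt{1-s^2}} .$$
The value is about $0.558$ for $\theta=0.5$ and $0.102$ for $\theta=0.9$. By Theorem 4, even for $m=1$ no controller can exceed $\ln(1/\theta)$, which is about $0.693$ and $0.105$, respectively. For comparison, [1, Assumption 3] implies $\theta+2L\tau<1/2$ when $n=m=1$.

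*b) Known input matrix.* Let $\theta=0$, and let $L_{n1}=L$ be the only nonzero growth constant. Let $\gamma_n$ be the norm of $n$-fold indefinite integration on $L^2(0,1)$. Such norms are familiar from sensitivity minimization with delay [9]. One has $1/\gamma_1=\pi/2$, $1/\gamma_2\approx3.516$ and $n!\gamma_n\to1/2$, see [20].

**Corollary 2.** This problem is solvable in every dimension if $L\tau^n\gamma_n<1$. It is unsolvable in all sufficiently large dimensions if $L\tau^n\gamma_n>1$. It is unsolvable in every dimension if $L\tau^n\gamma_n\ge\mathrm e$, and for $n=1$ already if $L\tau>2\ln(1+\sqrt2)\approx1.763$.

For $n=1$, the delay limit in any fixed dimension therefore exceeds $\pi/(2L)$ by less than $13\%$, if at all.

## VI. Conclusion

For linearly bounded, time-varying uncertainty and $\theta\in(0,1)$, condition (3) marks the boundary of what causal feedback can guarantee in all input dimensions. This applies to boundedness, to the convergence rate and to the mean-square regulation accuracy. Three questions remain open: the boundary case $\tau=\tau^*(\lambda)$, the exact limit for a fixed small $m$, and the optimal constants $\psi_0,\psi_\infty$ in (2).

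## Appendix A – Proof of Theorem 1

We repeatedly use that, for $X,Y>0$,

$$\langle a+b,(X+Y)^{-1}(a+b)\rangle\le\langle a,X^{-1}a\rangle+\langle b,Y^{-1}b\rangle.\tag{6}$$

The proof has three phases: we bound the uncertainty, construct a storage functional, and derive the envelope.

*Phase 1.* On each interval $[i\tau,(i+1)\tau]$, $i\ge1$, (5) is a linear Volterra equation for $w$ with data from the preceding interval. Assumptions 1 and 2 give $\frac{d}{dt}(\|x\|^2+W)\le c(1+\|x\|^2+\|w\|^2)$. Hence the solution is global.

The error satisfies $\dot e=Ae+Bw+v$, where
$$v=\tilde f+B(GS^{-1}-I_m)w,\qquad \tilde f=f+Ax_d-\dot x_d .$$
Young's inequality gives
$$
\|\tilde f_j\|^2\le(1+\varepsilon)\|f_j\|^2+(1+\tfrac1\varepsilon)d_j^2,\qquad
\|C_jx\|^2+D_j^2\le(1+\varepsilon)\|C_je\|^2+(1+\tfrac1\varepsilon)d_j^2 .
$$
By (6), $\langle v,R^{-1}v\rangle\le\sum_j\|\tilde f_j\|^2/\mu_j+\|w\|^2/\kappa$.

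For the rest of this proof, multiply $e,w,v$ by $\mathrm e^{\lambda t}$ and $\Psi(r)$ by $\mathrm e^{\lambda r}$, keeping their names. Then $\dot e=A_\lambda e+Bw+v$, $\Psi'=M\Psi$ with $M=A_\lambda+QN$, and $Q'=\Psi R\Psi^\top$. Put
$$\Lambda=\langle v,R^{-1}v\rangle-\langle e,Ne\rangle-\|w\|^2/\kappa .$$
Recall that $N$ is built from $(1+\varepsilon)C_j$. The estimates above and Assumption 1 give
$$\Lambda\le\mathrm e^{2\lambda t}\sum_j\frac{6d_j^2}{\varepsilon\mu_j}-\frac{1+\varepsilon}{\mu_n}\frac{d}{dt}\big(\mathrm e^{2\lambda t}W\big),$$
and therefore

$$\int_0^t\Lambda\le\frac{2W(\eta(0))}{\mu_n}+\mathrm e^{2\lambda t}\frac{3}{\varepsilon\lambda}\sum_j\frac{d_j^2}{\mu_j}.\tag{7}$$

*Phase 2.* For $r\in[0,\tau]$ define
$$z(t,r)=\Psi(r)\Big(e(t)+\int_0^r\Psi(s)^{-1}Bw(t+s)\,ds\Big).$$
Let $\Pi=P-Q(\tau)$ and $\chi(t)=\Pi^{-1}z(t,\tau)$. Then (5) reads $w(t+\tau)=-\kappa B^\top\chi(t)$. Consider
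$$V(t)=\langle\chi,\Pi\chi\rangle+\int_0^\tau\big(\langle z,Nz\rangle+\|w(t+r)\|^2/\kappa\big)\,dr .$$

We have $\partial_rz=Mz+Bw(t+r)$. Direct differentiation shows that $\delta=\partial_tz-\partial_rz$ satisfies $\delta(t,0)=v(t)$ and $\partial_r\delta=M\delta-Q'Nz$. Consequently
$$\delta=\Psi\,(v(t)-Ra),\qquad a(t,r)=\int_0^r\Psi(s)^\top Nz(t,s)\,ds .$$
Evaluating $a$ and $M$ at $r=\tau$ and writing $b=\Psi(\tau)^\top\chi$, we find almost everywhere
$$
\begin{aligned}
\tfrac{d}{dt}\langle\chi,\Pi\chi\rangle&=2\langle\chi,M\Pi\chi+Bw(t+\tau)\rangle+2\langle b,v-Ra\rangle,\\
\tfrac{d}{dt}\int_0^\tau\langle z,Nz\rangle\,dr&=\langle\Pi\chi,N\Pi\chi\rangle-\langle e,Ne\rangle+2\langle a,v\rangle-\langle a,Ra\rangle .
\end{aligned}
$$
Moreover, $\mathcal R(P)=Q'(\tau)+M\Pi+\Pi M^\top+\Pi N\Pi$ and $\langle\chi,Q'(\tau)\chi\rangle=\langle b,Rb\rangle$. Adding the terms and using (3),

$$\dot V=\langle\chi,(\mathcal R(P)-\kappa BB^\top)\chi\rangle-\big\|R^{1/2}(a+b)-R^{-1/2}v\big\|^2+\Lambda\le\Lambda.\tag{8}$$

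*Phase 3.* Fix $t$ and put $\tilde e(r)=e(t+r)-z(t,r)$. Then $\tilde e'=A_\lambda\tilde e+v(t+r)-QNz$. With $g=Q^{-1}\tilde e$,
$$
\begin{aligned}
\tfrac{d}{dr}\langle\tilde e,Q^{-1}\tilde e\rangle&=2\langle g,v\rangle-\langle g,Rg\rangle-2\langle\tilde e,Nz\rangle-\langle\tilde e,N\tilde e\rangle\\
&\le\Lambda(t+r)+\langle z,Nz\rangle+\|w(t+r)\|^2/\kappa .
\end{aligned}
$$
As $r\to0$, we have $\tilde e=O(r)$ and $Q^{-1}=O(1/r)$. Integrate, and apply (6) to $P=(P-Q(r))+Q(r)$. For $r=\tau$ this gives
$$\langle e(t+\tau),P^{-1}e(t+\tau)\rangle\le V(t)+\int_t^{t+\tau}\Lambda\le V(0)+\int_0^{t+\tau}\Lambda .$$
For $t=0$ we have $w=0$ on $[0,\tau)$ and $z(0,r)=\Psi(r)e(0)$. Hence $V(0)\le c_0\|e(0)\|^2$, and the same argument with $r<\tau$ covers the initial interval. Altogether,
$$\langle e(t),P^{-1}e(t)\rangle\le c_0\|e(0)\|^2+\int_0^t\Lambda,\qquad t\ge0 .$$
Now use (7), $\|e_1\|^2\le P_{11}\langle e,P^{-1}e\rangle$ and $\|w(t+\tau)\|^2\le cV(t)$, and remove the weights. This proves the envelope and bounds $x$, $u$ and $I$. Finally, $\dot W\le-2\lambda W+c$ bounds $\eta$. ∎

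## Appendix B – Two lemmas on the critical delay

**Lemma 1.** There is $\alpha_n\in(0,1]$ with the following property. If $T_1>0$, $\ell T_1\le\alpha_n$, $\tau\le\alpha_n(1-\theta)T_1$ and $0\le\lambda\le1/T_1$, then (3) holds, both for $C_j$ and for $2C_j$, with $\mu_j=T_1^{1-2j}$ and with $P_{11}$ depending only on $n$.

*Proof.* Since $(A+I_n,B)$ is stabilizable, there are $\bar P>0$ and $\kappa_0>0$ with
$$(A+I_n)\bar P+\bar P(A+I_n)^\top+2I_n<\kappa_0BB^\top.$$
Put $\bar\kappa=\kappa_0/(1-\theta^2)$, $\kappa=\bar\kappa T_1^{1-2n}$, $\Theta=\operatorname{diag}(T_1^{1-j})_{j=1}^n$ and $P=\Theta\bar P\Theta$.

Substitute $X=\Theta\bar X\Theta$ and measure time in units of $T_1$. Then $\lambda$, $\kappa$, $R$ and $N$ become $\lambda T_1\le1$, $\bar\kappa$, $I_n+\theta^2\bar\kappa BB^\top$ and a matrix $\bar N\le4n\alpha_n^2I_n$. If $4n\alpha_n^2\|\bar P\|^2\le1$, the first inequality in (3) follows from $\kappa_0+\theta^2\bar\kappa=\bar\kappa$.

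As long as $0\le\bar Q\le\bar P$, we have $\|\bar Q'\|\le4\|\bar P\|+2+\bar\kappa\le c/(1-\theta)$. Thus $\bar Q(\tau/T_1)<\bar P$ if $\alpha_n$ is small. ∎

A *test pair* consists of an absolutely continuous $\xi:[0,\infty)\to\mathbb R^n$ and piecewise continuous $\zeta_1,\dots,\zeta_n:[0,\infty)\to\mathbb R^n$, all with compact support, such that

$$\xi'=-A_\lambda^\top\xi+\sum_jC_j\zeta_j.\tag{9}$$

Since some $L_{j1}>0$, system (9) is controllable, so every value $\xi(0)$ occurs. Put $F=\sum_j\mu_j\|\zeta_j\|^2-\xi^\top R\xi$ and consider the condition

$$\int_0^\infty F\,dr+\kappa\int_\tau^\infty\xi_n^2\,dr\ge0\quad\text{for all test pairs}.\tag{10}$$

**Lemma 2.** Let $\theta\in(0,1)$ and $\lambda\ge0$. If (10) holds with $\kappa,\mu_1,\dots,\mu_n\ge0$, not all zero, then $\tau\le\tau^*(\lambda)$.

*Proof. Step 1: positivity of the multipliers.* Suppose $\kappa=0$. Take a test pair with $\xi(0)=(1,\dots,1)^\top$ and prepend a long interval on which $\zeta=0$. On that interval all components of $\xi$ are at least $1$. Hence $\int F\to-\infty$ as its length grows, contradicting (10).

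Suppose next that $\mu_j=0$ and $L_{ji}>0$. Take $\zeta_j=-\iota_i$ on $[0,\tau)$, let all other values of $\zeta$ be zero, and let $\xi=0$ on $[\tau,\infty)$. Then $\xi_n>0$ on $[0,\tau)$, so the left side of (10) is at most $-\theta^2\kappa\|\xi_n\|_2^2<0$.

Thus $\kappa>0$, and $\mu_j>0$ whenever $C_j\ne0$. We read $C_j/\mu_j$ as zero if $C_j=0$. Along (9), every symmetric $X(r)$ of class $C^1$ satisfies

$$F+(\xi^\top X\xi)'=\xi^\top(X'-\mathcal R(X))\xi+\sum_j\mu_j\|\zeta_j+C_jX\xi/\mu_j\|^2.\tag{11}$$

*Step 2: the matrix $P$.* The quadratic form $J=\int_0^\infty(F+\kappa\xi_n^2)$ is nonnegative on test pairs. To see this, shift the pair to $[\tau,\infty)$, prepend $\zeta=0$, and use (10).

The infimum of $J$ for given $\xi(0)=\xi^0$ is therefore the square of a quotient of a Hilbertian seminorm. It has the form $\xi^{0\top}P\xi^0$ with $P\ge0$. By concatenation, every solution of (9) on an interval $[0,s]$ satisfies
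$$\xi(0)^\top P\xi(0)\le\int_0^s(F+\kappa\xi_n^2)+\xi(s)^\top P\xi(s).$$
Choose $\zeta_j=-C_jP\xi/\mu_j$, use (11), and let $s\to0$. This gives $\mathcal R(P)\le\kappa BB^\top$.

*Step 3: comparison with $Q$.* Suppose $Q$ exists on $[0,s]$ with $s<\tau$, and fix $\xi(\tau)=\xi^0\neq0$. On $[\tau-s,\tau]$ use $X(r)=Q(r-\tau+s)$ and $\zeta_j=-C_jX\xi/\mu_j$. By (11), this interval contributes $-\xi^{0\top}Q(s)\xi^0$ to (10).

On $[0,\tau-s]$ use $\zeta=0$. There $\xi_n$ is an exponential times a nonzero polynomial, so the contribution is strictly negative. Taking the infimum over all continuations beyond $\tau$ gives $Q(s)<P$. Since $Q\ge0$ by (4), $Q$ exists on $[0,\tau)$, and $Q(s)<P$ for all $s<\tau$.

*Step 4: strictness.* Lemma 1, with small $T_1$ and a small delay, supplies $(P^0,\kappa^0,\mu^0)$ with positive multipliers that satisfies the first inequality of (3). By (6), $\mathcal R(P)-\kappa BB^\top$ is subadditive in $(P,\kappa,\mu)$, and it is positively homogeneous. Adding a small positive multiple of $(P^0,\kappa^0,\mu^0)$ therefore makes the first inequality strict and all multipliers positive. For fixed $s<\tau$ it preserves $Q(s)<P$. Hence $s\le\tau^*(\lambda)$ for every $s<\tau$. ∎

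## Appendix C – Proof of Theorem 2

Phase 1 produces finitely many test pairs, and Phase 2 turns them into a family of plants. Phases 3 and 4 prove the two statements. Throughout, $w(t)=Su(t-\bar\tau_u)$. By causality, $w|_{[0,t+\tau]}$ is determined by $x$ up to time $t$.

*Phase 1: separation.* Associate with each test pair the vector in $\mathbb R^{n+1}$ with entries
$$\theta^2\|\xi_n\|_2^2-\int_\tau^\infty\xi_n^2,\qquad\|\xi_j\|_2^2-\|\zeta_j\|_2^2\quad(j=1,\dots,n).$$
Finite sums of these vectors form a convex cone. If it missed the open positive orthant, a separating functional $(\kappa,\mu)\ge0$, not zero, would satisfy (10). Lemma 2 would then give $\tau\le\tau^*(\lambda)$. Hence there are test pairs $(\xi^i,\zeta^i)$, $i=1,\dots,d$, with

$$
\sum_i\|\zeta_j^i\|_2^2<\sum_i\|\xi_j^i\|_2^2\quad\text{for all }j,\qquad
\sum_i\int_\tau^\infty(\xi_n^i)^2<\theta^2\sum_i\|\xi_n^i\|_2^2.\tag{12}
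$$

Choose $\rho\ge\tau$ so that all supports lie in $[0,\rho)$. Extend the pairs by zero to negative arguments.

*Phase 2: the plants.* Let $\nu\in\mathbb N$, $\Delta=\rho/\nu$ and $m\ge\nu d$. Choose orthonormal vectors $b_{k,i}\in\mathbb R^m$, $0\le k<\nu$, $1\le i\le d$, and extend them $\nu$-periodically to $k\in\mathbb Z$. Define
$$p^k(t)=\sum_i\xi^i(t-k\Delta)\otimes b_{k,i},\qquad g_j^k(t)=\sum_i\zeta_j^i(t-k\Delta)\otimes b_{k,i}.$$
For signs $\sigma_k\in\{-1,1\}$ put
$$p=\sum_k\sigma_kp^k,\qquad g_j=\sum_k\sigma_kg_j^k,\qquad p^{\rm old}(t)=\sum_{k:\ k\Delta+\tau\le t}\sigma_kp_n^k(t).$$
Here $p_j\in\mathbb R^m$ denotes the $j$th block of $p$.

At each time at most $\nu$ consecutive indices contribute, and their directions are orthogonal. Thus $\Delta\|p_j(t)\|^2$, $\Delta\|g_j(t)\|^2$ and $\Delta\|p^{\rm old}(t)\|^2$ do not depend on the signs. They are Riemann sums of mesh $\Delta$ for the integrals in (12), and so converge uniformly in $t$ as $\nu\to\infty$. We can therefore fix $\nu$, set $m_0=\nu d$, and find $\beta>0$ such that, for all $t$ and all signs,

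$$\|p_j(t)\|\ge\|g_j(t)\|+2\beta,\qquad\theta\|p_n(t)\|\ge\|p^{\rm old}(t)\|+2\beta\theta.\tag{13}$$

Given the signs, solve the following equation together with the controller, in steps of length $\tau$:

$$\dot x=Ax+Bw+v,\qquad v_j=\|C_jx\|\,\hat p_j\ \ (j<n),\qquad v_n=(\|C_nx\|+\theta\|w\|)\,\hat p_n.\tag{14}$$

The right side is globally Lipschitz in $x$. Along the solution put $o_j(t)=C_jx(t)$. The same trajectory is then the closed-loop solution for the linear plant
$$f_j(t,x)=\langle\hat o_j(t),C_jx\rangle\,\hat p_j(t),\qquad G(t)=\big(I_m+\theta\,\hat p_n(t)\hat w(t)^\top\big)S,$$
which belongs to $\Sigma_m(0)$.

From now on multiply $x,w,v$ by $\mathrm e^{\lambda t}$, keeping their names. Then (14) holds with $A_\lambda$ in place of $A$. Put
$$Z=\sum_j\|C_jx\|+\theta\|w\|.$$

*Phase 3: an increasing functional.* For $k>-\nu$ and $t\ge t_k:=\max\{0,k\Delta\}$ define
$$a_k(t)=\langle p^k(t),x(t)\rangle+\int_t^{\max\{t,\,k\Delta+\tau\}}\langle p_n^k(s),w(s)\rangle\,ds .$$
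The integral involves only inputs that are already determined at time $t_k$. Hence $a_k(t_k)$ does not depend on any $\sigma_l$ with $l\ge k$. For $k\le0$ it depends on no sign at all. By (9),

$$\dot a_k=\sum_j\langle g_j^k,C_jx\rangle+\langle p^k,v\rangle+\mathbf 1_{\{t\ge k\Delta+\tau\}}\langle p_n^k,w\rangle.\tag{15}$$

We add one term to obtain a positive initial value. On $[0,\tau]$, let $\bar x$ solve $\dot{\bar x}=A_\lambda\bar x+Bw$ with $\bar x(0)=x(0)$. This function does not depend on the signs. Its first block is not identically zero, since otherwise $\bar x\equiv0$. For $\gamma>0$ put $g_j^*=-\gamma C_j\bar x$ and solve
$$\dot p^*=-A_\lambda^\top p^*+\sum_jC_jg_j^*,\qquad p^*(\tau)=0.$$
Let $a_*(t)=\langle p^*(t),x(t)\rangle+\int_t^\tau\langle p_n^*,w\rangle$, and extend $a_*,p^*,g_j^*$ by zero beyond $\tau$. Then
$$\dot a_*=\sum_j\langle g_j^*,C_jx\rangle+\langle p^*,v\rangle,\qquad a_*(0)=\gamma\int_0^\tau\sum_j\|C_j\bar x\|^2>0,$$
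where the second identity follows by integrating $\frac{d}{dt}\langle p^*,\bar x\rangle$. Fix $\gamma$ so small that $\|p^*\|+\|g_j^*\|\le\beta$ for all $j$ and $t$.

Define
$$\Xi(t)=a_*(t)+\sum_{k>-\nu,\ k\Delta\le t}\sigma_ka_k(t).$$
Between grid points, (13)–(15) give

$$\dot\Xi\ge\sum_j\big(\|p_j\|-\|g_j\|-\beta\big)\|C_jx\|+\big(\theta\|p_n\|-\|p^{\rm old}\|-\beta\theta\big)\|w\|\ge\beta Z.\tag{16}$$

At most $\nu+1$ terms of $\Xi(t)$ are nonzero. Each of them vanishes at time $t+\rho$ and has derivative bounded in modulus by $cZ$. Thus, for every choice of signs,

$$|\Xi(t)|\le c\int_t^{t+\rho}Z.\tag{17}$$

Now choose the signs successively so that $\sigma_ka_k(t_k)\ge0$. Then $\Xi(0)>0$ and all jumps of $\Xi$ are nonnegative. By (16) and (17),
$$\Xi(t+\rho)\ge(1+\beta/c)\,\Xi(t).$$
Hence $\Xi$ grows exponentially, and so does $\int_t^{t+\rho}Z$. This proves statement 1.

*Phase 4: the output.* Now take independent fair signs and put $\Phi(t)=\mathbb E\,\Xi(t)$. On a bounded interval only finitely many signs matter, so $\Phi$ is locally bounded. The jumps of $\Xi$ have mean zero. Therefore

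$$\Phi(0)=a_*(0)>0,\qquad\Phi(t+s)-\Phi(t)\ge\beta\,\mathbb E\int_t^{t+s}Z.\tag{18}$$

With (17), this gives $\Phi(t)\to\infty$. The integral in $a_k$ is independent of $\sigma_k$. Hence, for $t\ge\tau$,
$$\Phi(t)=\mathbb E\langle p(t),x(t)\rangle\le c\,\mathbb E\|x(t)\|.$$

Suppose statement 2 fails. Then the weighted output satisfies $\|x_1(t)\|\le\psi_0$ for all $t\ge0$ and all signs. For $s\in(0,1]$ put $z_j(r)=s^{j-1}x_j(t+sr)$, $r\in[0,1]$. Since $C_j$ involves only $x_1,\dots,x_j$,
$$\|z'-Az\|\le cs\|z\|+2s^n\|w(t+sr)\| .$$
Observability of $(\iota_1^\top,A)$ and variation of constants give
$$\max\|z\|\le c\Big(\max\|z_1\|+\int_0^1\|z'-Az\|\Big).$$
For small $s$ the term $cs\|z\|$ can be absorbed, which yields
$$\|x(t+s)\|\le cs^{1-n}\psi_0+c\int_t^{t+s}\|w\| .$$
Since $\theta>0$, (18) provides constants $c_1>0$ and $c_2>1$ with
$$\Phi(t+s)\le c_1s^{1-n}+c_2\big(\Phi(t+s)-\Phi(t)\big)$$
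for all $t\ge\tau$ and all small $s$. For large $t$ take $s=\Phi(t)^{-1/n}$. Then $c_1s^{1-n}\le\Phi(t)/2$, so
$$\Phi\big(t+\Phi(t)^{-1/n}\big)\ge\frac{c_2-1/2}{c_2-1}\,\Phi(t).$$
On iteration, the values grow geometrically while the time steps are summable. This contradicts the local boundedness of $\Phi$. ∎

**Remark 3.** Phases 2 and 3 need the first inequality in (12) only for those $j$ with $C_j\ne0$. They also apply to $\theta=0$, if the second inequality is replaced by the condition that all $\xi_n^i$ vanish on $[\tau,\infty)$. In that case $p^{\rm old}$ and the last term of (15) are zero.

## Appendix D – Proof of Theorem 3

*Statement 1.* Design (5) for $C_j^\psi$, with $x_d=0$ and a small $\lambda>0$. Theorem 1 gives boundedness. In the original variables, $\|C_j^\psi x\|^2=\|C_jx\|^2+D_j^2\|y\|^2/\psi^2$. Hence (8) gives
$$\frac{d}{dt}\big(\mathrm e^{-2\lambda t}V\big)\le\mathrm e^{-2\lambda t}\Lambda\le\Big(1-\frac{\|y\|^2}{\psi^2}\Big)\sum_j\frac{D_j^2}{\mu_j}.$$
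Integrate and use $V\ge0$.

*Statement 2.* Carry out the construction of Appendix C for $C_j^\psi$ and $\lambda=0$, without the term $a_*$. In (14) replace $\|C_j^\psi x\|$ by $(\|C_jx\|^2+D_j^2)^{1/2}$. The resulting plant, with $f_j=(\|C_jx\|^2+D_j^2)^{1/2}\hat p_j(t)$ and $G$ as before, belongs to $\Sigma_m(D)$.

There is an isometry $U_j:\mathbb R^n\to\mathbb R^{n+1}$ with $U_jC_j^\psi x=(C_jx,D_jy/\psi)$. Write $U_jg_j=(g_j^{\rm a},g_j^{\rm b})$, so that
$$\langle g_j,C_j^\psi x\rangle=\langle g_j^{\rm a},C_jx\rangle+D_j\langle g_j^{\rm b},y\rangle/\psi .$$
Both $\Delta\|g_j^{\rm a}\|^2$ and $\Delta\|g_j^{\rm b}\|^2$ are again Riemann sums. Let $\alpha_j^{\rm a}$ and $\alpha_j^{\rm b}$ be the suprema of the two norms. For large $\nu$ there is $\beta>0$ with $\|p_j\|\ge\|(\alpha_j^{\rm a},\alpha_j^{\rm b})\|+\beta$. By the Cauchy–Schwarz inequality,
$$\|p_j\|\,(\|C_jx\|^2+D_j^2)^{1/2}\ge\alpha_j^{\rm a}\|C_jx\|+(\alpha_j^{\rm b}+\beta)D_j .$$
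In place of (16) we obtain
$$\dot\Xi\ge\sum_jD_j\big(\beta+\alpha_j^{\rm b}(1-\|y\|/\psi)\big).$$
Choose the signs so that all jumps are nonnegative. If $x$ and $u$ are bounded, then so is $\Xi$, and averaging over $[0,t]$ proves the claim. ∎

## Appendix E – Proofs of Theorem 4 and Corollary 2

*Statement 1.* Apply Lemma 1 with $T_1=T/\alpha_n$ and $c_n=\alpha_n^2$. Then apply Theorem 1 with $\varepsilon=1$.

*Statement 2.* Fix a unit vector $b\in\mathbb R^m$. Consider the two plants with $G=S$, with $f_j=0$ before $t_0$, and with $f_j=\pm D_jb$ afterwards. They receive the same input up to $t_0+\tau$. Comparing their outputs at that time gives $\psi_\infty\ge\sum_jD_j\tau^j/j!$. This suffices for $\theta\le1/2$.

For $\theta>1/2$ put $\omega=\ln(1/\theta)/\tau\le2/T$. Let $\sigma_{-1}=1,\sigma_0,\sigma_1,\dots$ be a Markov chain of signs with $\mathbb E[\sigma_k\mid\sigma_{k-1}]=\theta\sigma_{k-1}$. On $[k\tau,(k+1)\tau)$ take
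$$f_j=\sigma_kD_jb,\qquad G=g_kS,\qquad g_k=1-\theta\sigma_k\sigma_{k-1}.$$
On this interval $w$ is determined by the earlier signs, and $\sigma_kg_k=\sigma_k-\theta\sigma_{k-1}$ has conditional mean zero. The scalar $X=\sum_j\omega^{n-j}\langle b,x_j\rangle$ satisfies
$$\dot X=\omega X-\omega^n\langle b,y\rangle+\sigma_k\sum_j\omega^{n-j}D_j+g_k\langle b,w\rangle .$$
Put $\Phi_k=\mathbb E[\sigma_{k-1}X(k\tau)]$. Multiply by $\sigma_k\mathrm e^{-\omega(t-k\tau)}$, integrate and take expectations. For $k\tau\ge t_0$,
$$\theta(\Phi_{k+1}-\Phi_k)\ge\frac{1-\theta}{\omega}\Big(\sum_j\omega^{n-j}D_j-\omega^n\psi_\infty\Big).$$
Since $\Phi_k$ is bounded, $\psi_\infty\ge\sum_jD_j\omega^{-j}\ge\sum_jD_j(T/2)^j$.

*Statement 3.* Choose $i\le j$ with $L:=L_{ji}=\ell^{\,l}$, where $l=j-i+1$. Put $A_\pm=A\pm L\iota_j\iota_i^\top$, and let all nonlinearities other than $f_j$ vanish.

First let $\theta\mathrm e^{\ell\tau}>1$. Take $f_j=Lx_i$ and $G=g_kS$ as above. The matrix $A_+$ has the eigenvalue $\ell$. Let $a$ be a corresponding left eigenvector, put $X=\langle a\otimes b,x\rangle$, and choose $X(0)\ne0$. The same computation gives $\Phi_{k+1}=\theta\mathrm e^{\ell\tau}\Phi_k$. Hence $x$ has no uniform bound.

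For the other bound, let $0<\delta\le\tau/2$, $\Delta=\tau-\delta$ and $G=S$. Take independent fair signs $\sigma_k$, $k\ge-1$, and the initial history $\sigma_{-1}\max\{0,1+t/\Delta\}x^0$. Let $f_j=\sigma_kLx_i$ on $[k\Delta,k\Delta+\delta)$ for $k\ge0$, and $f_j=0$ otherwise.

In the variation of constants formula from $k\Delta$ to $(k+1)\Delta$, the contribution of $w|_{[k\Delta,k\Delta+\delta]}$ does not depend on $\sigma_{k-1}$. The contribution of the remaining input does not depend on $\sigma_k$. Both therefore drop out of the following expectation:
$$\mathbb E[\sigma_{-1}\cdots\sigma_{k-1}x(k\Delta)]=H^kx^0,\qquad H=\tfrac12\,\mathrm e^{A(\Delta-\delta)}\big(\mathrm e^{A_+\delta}-\mathrm e^{A_-\delta}\big).$$
The problem is thus unsolvable if the spectral radius of $H$ exceeds $1$.

The expansion of $H$ in powers of $L$ has entrywise nonnegative terms. The first one is
$$L\int_0^\delta\mathrm e^{A(\Delta-s)}\iota_j\iota_i^\top\mathrm e^{As}\,ds.$$
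It has the same nonzero spectrum as the integral operator on $C[0,\delta]$ with kernel $L(\Delta+t-s)^{l-1}/(l-1)!$. The spectral radius of $H$ is therefore at least $L\delta(\tau-2\delta)^{l-1}/(l-1)!$. With $\delta=\tau/(2l)$ and $0^0=1$, the problem is unsolvable if

$$L\tau^l>2\,l!\,(1-1/l)^{1-l}.\tag{19}$$

The right side is at most $(2l)^l$, so $\ell\tau>2n$ suffices. Finally, $s\le(1+s)(1-\mathrm e^{-s})$ for $s\ge0$ implies $\min\{2n,\ln(1/\theta)\}\le(2n+1)(1-\theta)$. ∎

*Proof of Corollary 2.* Let $\lambda=0$ and $\phi=\xi_n$. Equation (9) says that $\xi_{n-i}=(-1)^i\phi^{(i)}$ and that the first component of $\zeta_n$ is $(-1)^{n-1}\phi^{(n)}/L$. For $\phi\in H^n$ vanishing on $[\tau,\infty)$ we have the sharp inequality

$$\|\phi\|_2\le\gamma_n\tau^n\|\phi^{(n)}\|_2.\tag{20}$$

If $L\tau^n\gamma_n>1$, some test pair supported in $[0,\tau]$ therefore has $\|\zeta_n\|_2<\|\xi_n\|_2$. Remark 3 gives unsolvability for large $m$.

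If $L\tau^n\gamma_n<1$, choose $\epsilon>0$ with $(1+\epsilon)(L\tau^n\gamma_n)^2<1$. We claim that, for some $\kappa>\epsilon$, all test pairs satisfy
$$(1+\epsilon)\|\phi\|_2^2\le L^{-2}\|\phi^{(n)}\|_2^2+\kappa\int_\tau^\infty\phi^2 .$$
Otherwise there is a sequence with $\|\phi\|_2=1$, $\|\phi^{(n)}\|_2^2\le(1+\epsilon)L^2$ and $\int_\tau^\infty\phi^2\to0$. A subsequence converges weakly in $H^n(0,\tau+1)$ and strongly in $L^2(0,\tau+1)$. Its limit has norm one and vanishes beyond $\tau$, contradicting (20).

Thus (10) holds with $\mu_n=1$, $\mu_j=0$ for $j<n$, and $\theta^2=\epsilon/\kappa$. Applying this argument to a slightly larger delay, Lemma 2 gives $\tau<\tau^*(0)$ for some $\theta>0$. Corollary 1 gives solvability for that $\theta$, and hence for $\theta=0$.

For the assertion in every dimension, the Hilbert–Schmidt norm gives $2\,n!\,\gamma_n\le(1-\frac1{2n})^{-1/2}$. Moreover,
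$$\ln\Big[\big(1-\tfrac1{2n}\big)^{-1/2}\big(1-\tfrac1n\big)^{1-n}\Big]=1+\sum_{k\ge1}\frac{1}{kn^k}\Big(\frac1{2^{k+1}}-\frac1{k+1}\Big)<1 .$$
So $L\tau^n\gamma_n\ge\mathrm e$ implies (19). For $n=1$ and $\delta=\tau/2$ we have $H=\sinh(L\tau/2)$, which gives the last assertion. ∎
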